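\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,multicol}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\newcommand{\bs}{\textnormal{\texttt{bs}}}

\title{DBCS: Redundancy-Free Uniform Coding in Linear Time\\ via Exact Dyadic Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-based compressors code long streams of uniform symbols whose alphabet changes at every step. The Uniform Base Conversion System (UBCS) of iFlow handles each symbol in constant time, but on $n$ symbols it wastes $\Theta(n)$ bits. Raising its precision removes the waste and multiplies its bit complexity by $\log n$. We show that this trade-off can be avoided. We first construct the Dyadic Merge Transform (DMT), which turns digits into bits without any rounding. We then build on it the Dyadic Base Conversion System (DBCS). For arbitrary radices $R_i<2^K$, revealed to the decoder one at a time, DBCS uses at most $\sum_i\log R_i+1/n$ bits and $O(n)$ operations on $O(K)$-bit words. For fixed $K$ it reaches the exact minimum worst-case codelength in linear time on a multitape Turing machine. The guarantees are deterministic, and the method extends to bits-back coding and to non-uniform symbols. We also prove that no finite-state stack coder can remove the linear term.
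\end{abstract}

\section{Introduction}

A lossless compressor pairs a probabilistic model with an entropy coder, and whatever the coder wastes is lost however good the model is. In iFlow, Zhang, Kang, Ryder and Li~\cite{iflow} reduce the coding work of a flow layer to one primitive: encoding or decoding a uniform symbol $s\in\{0,\dots,R-1\}$, with a radix $R<2^K$ that varies from call to call.

Their coder, UBCS, keeps a state in $[2^M,2^{M+K})$ and emits $K$-bit words. Their main theorem~\cite[Theorem 3]{iflow} states that the symbols are recovered in reverse order, and that $n$ symbols lengthen the message by less than\footnote{The statement in~\cite{iflow} prints $R_i$ in place of $\log R_i$. Its proof gives the form shown here.}
\begin{equation}\label{eq:ubcs}
\frac{1}{1-1/(2^MK\ln 2)}\Big[\sum_{i=1}^n\log R_i+1+\frac1{2^M\ln2}\Big].
\end{equation}
The redundancy, meaning the excess over $\sum_i\log R_i$, is therefore allowed to grow linearly in $n$. A better analysis cannot prevent this. As we show in Sec.~\ref{sec:compare}, bounded redundancy forces UBCS to keep $\Omega(\log n)$ bits of state, all of which it rewrites for each symbol. Arithmetic coding~\cite{wnc}, asymmetric numeral systems (ANS)~\cite{duda,kosolobov} and the base change of Dodis, P\u{a}tra\c{s}cu and Thorup~\cite{dpt} likewise reach bounded redundancy by passing all the data through $\Omega(\log n)$-bit arithmetic.

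In this paper we make the amortized cost of a symbol independent of the precision. The first ingredient, DMT, merges two symbols into one and writes a few raw bits. It is an exact bijection, and after $\ell$ rounds a symbol stands for $2^\ell$ digits while having only $O(\ell+K)$ bits. The second ingredient, DBCS, runs these merges online and applies high-precision arithmetic only to the few symbols that survive. This replaces the bound~\eqref{eq:ubcs} by $\sum_i\log R_i+1/n$ at constant amortized cost (Theorem~\ref{thm:main}). As a special case, a Turing machine can pack $n$ trits into $\lceil n\log3\rceil$ bits, and unpack them, in $O(n)$ steps. To our knowledge, even this case is new.

\section{Exact Dyadic Transforms and Uniform Coding}

Logarithms are binary, and $[R]=\{0,\dots,R-1\}$. We take $K\ge2$. Input radices satisfy $2\le R<2^K$, since radix $1$ carries no information. All proofs are in the Appendix.

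\subsection{Messages and Cost Model}

We count steps on a machine with $O(K)$-bit words, the word size that UBCS needs to handle a symbol in constant time. The machine has a constant number of registers, a memory addressed by one word, and a constant number of tapes of words. A step is a memory access, a tape operation, or an arithmetic, logical, shift or bit-length operation on words. The word size does not grow with $n$. For fixed $K$ the registers and memory fit in a finite control, so the machine is an ordinary multitape Turing machine. Constants in $O(\cdot)$ are absolute unless stated otherwise.

A \emph{message} is an integer $X\ge0$. It is stored as the binary expansion of $X+1$ without the leading one, so its codelength is $\lfloor\log(X+1)\rfloor$. We bound $\log(X+1)$ itself, which also covers fixed-length storage.

\subsection{The Plain Coder}

\begin{algorithm}[ht]
\small
\caption{The plain coder with precision $P$.}\label{alg:plain}
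\begin{multicols}{2}
$\op{Push}(s,R)$.
\begin{algorithmic}[1]
\STATE $c\gets cR+s$;
\STATE while $c\ge2^{P+1}$: write $c\bmod2$ to \bs{} and set $c\gets\lfloor c/2\rfloor$.
\end{algorithmic}
\columnbreak
$\op{Pop}(R)$.
\begin{algorithmic}[1]
\STATE while $c<2^PR$ and \bs{} is nonempty: read a bit $b$ from \bs{} and set $c\gets2c+b$;
\STATE $s\gets c\bmod R$; $c\gets\lfloor c/R\rfloor$; return $s$.
\end{algorithmic}
\end{multicols}
\end{algorithm}

Fix a precision $P\ge2$. Every message has a unique \emph{normal form} $X=c2^\eta+y$ with $y\in[2^\eta]$ and $c<2^{P+1}$, where $c\ge2^P$ whenever $\eta>0$. We call $c$ the state. The $\eta$ bits of $y$ form a stack \bs{}, with the most significant bit on top. \emph{Writing} pushes bits on this stack and \emph{reading} pops them, so each undoes the other. Alg.~\ref{alg:plain} is UBCS with the bitwise renormalization of streaming ANS~\cite{duda}. We measure its progress with
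\[
\Psi=(c+1)2^\eta,\qquad \delta=2^{1-P}.
\]

\begin{proposition}\label{prop:plain}
For every integer $R\ge2$, \op{Push} and \op{Pop} are mutually inverse. We always have $0\le\log\Psi-\log(X+1)\le\delta$. A \op{Push} raises $\log\Psi$ by at most $\log R+\delta$, and by at least $\log R-\delta$ if it starts with $c\ge2^P$.
\end{proposition}

When $c\ge2^P$, we may also write or read $j$ \emph{raw} bits directly on \bs{}. This preserves the normal form, does not touch $c$, and changes $\log\Psi$ by exactly $\pm j$. Our aim is to move nearly all the information in this way.

\subsection{Dyadic Merge Transform}

\begin{algorithm}[ht]
\small
\caption{Dyadic Merge Transform (DMT) between levels $\ell$ and $\ell+1$.}\label{alg:dmt}
\begin{multicols}{2}
$\op{Merge}(\alpha,\beta)$, for $\alpha,\beta\in A_\ell$.
\begin{algorithmic}[1]
\STATE find the group $(a,j)$ containing $(\alpha,\beta)$, and the position $u\in[2^j]$ of the pair in it;
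\STATE write $u$ as $j$ raw bits; return $(a,j)$.
\end{algorithmic}
\columnbreak
$\op{Split}(a,j)$, for $(a,j)\in A_{\ell+1}$.
\begin{algorithmic}[1]
\STATE read $j$ raw bits as a number $u$;
\STATE return the pair at position $u$ in group $(a,j)$.
\end{algorithmic}
\end{multicols}
\end{algorithm}

Fix a radix $R$. We define alphabets $A_0,A_1,\dots$ in which each symbol $\alpha$ has an integer \emph{exponent} $e(\alpha)\ge0$. The exponent counts the raw bits already written on behalf of the symbol. Let $A_0=[R]$, with all exponents zero.

Given $A_\ell$, let $N_a$ be the number of pairs $(\alpha,\beta)\in A_\ell^2$ with $e(\alpha)+e(\beta)=a$. List these pairs lexicographically. Cut the list into consecutive groups, one of size $2^j$ for each power $2^j$ in the binary expansion of $N_a$, largest first. The groups are the symbols of the next level:
\[
A_{\ell+1}=\{(a,j):\text{bit $j$ of $N_a$ is }1\},\qquad e(a,j)=a+j.
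\]
Cutting a class along the binary expansion of its size is Elias's device for randomness extraction~\cite{elias}. Here it is iterated, and classifying pairs only by the sum of their exponents keeps the alphabets small. For $R=3$, the exponents are $\{3,0\}$ at level one and $\{6,4,0\}$ at level two, which reflects $9=8+1$ and $81=64+16+1$.

The \emph{debt} of $\alpha\in A_\ell$ is the part of the ideal codelength that has not yet been written:
\[
d(\alpha)=2^\ell\log R-e(\alpha).
\]

\begin{proposition}\label{prop:dmt}
\op{Merge} and \op{Split} are mutually inverse. If merging $\alpha,\beta$ writes $j$ bits and returns $\gamma$, then $d(\alpha)+d(\beta)=d(\gamma)+j$. For every $\ell\ge0$,
\[
\sum_{\alpha\in A_\ell}2^{e(\alpha)}=R^{2^\ell},\qquad |A_\ell|\le4^{\ell+K}.
\]
In particular, exponents and debts at level $\ell$ lie in $[0,2^\ell K)$.
\end{proposition}

\subsection{Settling the Top Level}

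Given an integer accuracy parameter $M\ge2$, we set
\begin{equation}\label{eq:par}
\begin{gathered}
g=2^{10},\qquad h=2K+4\lceil\log M\rceil,\qquad L_\ell=(g/2)^\ell,\\
G=g^h,\qquad P=M+12h,\qquad H=2^{K+3}GK.
\end{gathered}
\end{equation}
Then $2h\ge K+7$, $P\le G$ and $P=O(2^{h/4})$, and both $G$ and $H$ are $(2^KM)^{O(1)}$. A \emph{packet} of level $\ell$ is a sequence of $L_\ell$ symbols of $A_\ell$. It stands for $2^\ell L_\ell=g^\ell$ digits. We work with packets so that table lookups can be done in bulk on tapes.

Merging stops at level $h$, where the debts are paid with the plain coder. Put
\[
Z=R^{2^h},\qquad k=\max\{0,\lfloor\log Z\rfloor-P-2(h+K)\}.
\]
For a sign $\sigma\in\{+1,-1\}$, give $\alpha\in A_h$ the weight
\[
q(\alpha)=\begin{cases}
2^{e(\alpha)-k},& e(\alpha)\ge k,\\
1,& e(\alpha)<k\text{ and }\sigma=+1,\\
0,& e(\alpha)<k\text{ and }\sigma=-1.
\end{cases}
\]
Let $Q$ be the total weight, and let $F(\alpha)$ be the weight of the symbols that precede $\alpha$. Rounding up ensures that every packet can be encoded. Rounding down ensures that a packet can be decoded reversibly from any sufficiently long message, as bits-back coding requires.

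\begin{algorithm}[ht]
\small
\caption{Settling a packet of $L=L_h$ symbols.}\label{alg:settle}
\begin{multicols}{2}
$\op{Settle}(\alpha_1,\dots,\alpha_L)$.
\begin{algorithmic}[1]
\STATE for $i=1,\dots,L$: if $e(\alpha_i)\ge k$, read $e(\alpha_i)-k$ raw bits as $u_i$; otherwise write $k-e(\alpha_i)$ zeros and set $u_i=0$;
\STATE for $i=1,\dots,L$: $\op{Push}(F(\alpha_i)+u_i,Q)$.
\end{algorithmic}
\columnbreak
\op{Unsettle}.
\begin{algorithmic}[1]
\STATE for $i=L,\dots,1$: $y_i\gets\op{Pop}(Q)$;
\STATE express each $y_i$ as $F(\alpha_i)+u_i$, $u_i\in[q(\alpha_i)]$;
\STATE for $i=L,\dots,1$: if $e(\alpha_i)\ge k$, write $u_i$ as $e(\alpha_i)-k$ raw bits; otherwise discard $k-e(\alpha_i)$ bits;
\STATE return $(\alpha_1,\dots,\alpha_L)$.
\end{algorithmic}
\end{multicols}
\end{algorithm}

\begin{proposition}\label{prop:settle}
We have $Q\le Z$ and $\log Q=O(P)$. Suppose that \bs{} stays nonempty. For $\sigma=+1$, \op{Settle} is undone by \op{Unsettle} and raises $\log\Psi$ by $\sum_id(\alpha_i)$, up to an error of $2\delta L_h$. For $\sigma=-1$, \op{Unsettle} is undone by \op{Settle} and lowers $\log\Psi$ by $\sum_id(\alpha_i)$, up to the same error.
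\end{proposition}

\subsection{Building Online Lanes}

\begin{algorithm}[ht]
\small
\caption{Operations on one lane.}\label{alg:lane}
\begin{multicols}{2}
$\op{Put}(s)$.
\begin{algorithmic}[1]
\STATE $p\gets(s)$;
\FOR{$\ell=0,\dots,h-1$}
\STATE append $p$ to $B_\ell$; stop if $B_\ell$ has fewer than $g$ packets;
\STATE remove and concatenate its $g$ packets;
\STATE \op{Merge} the $L_{\ell+1}$ disjoint consecutive pairs, left to right, to get the new $p$;
\ENDFOR
\STATE $\op{Settle}(p)$.
\end{algorithmic}
\columnbreak
\op{Take}.
\begin{algorithmic}[1]
\STATE remove the last packet $p$ of the lowest nonempty buffer $B_m$; if there is none, set $m\gets h$ and $p\gets\op{Unsettle}$;
\FOR{$\ell=m-1,\dots,0$}
\STATE \op{Split} the symbols of $p$, right to left, and cut the result into $g$ packets;
\STATE store the first $g-1$ in $B_\ell$; let $p$ be the last;
\ENDFOR
\STATE return the single digit in $p$.
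\end{algorithmic}
\end{multicols}
\end{algorithm}

DMT merges digits of a single radix, whereas the decoder does not know which radices will come next. We therefore keep a separate \emph{lane} for each pair $(R,\sigma)$. There are $J<2^{K+1}$ lanes, and they all share one message.

A lane has buffers $B_0,\dots,B_{h-1}$, where $B_\ell$ holds $t_\ell<g$ packets of level $\ell$. Its \emph{counter} is $t=\sum_\ell t_\ell g^\ell\in[G]$. Since $gL_\ell=2L_{\ell+1}$, merging $g$ packets gives exactly one packet of the next level. In Alg.~\ref{alg:lane}, \op{Put} increments the counter modulo $G$ and \op{Take} decrements it. Alg.~\ref{alg:settle} is called only when the counter wraps around.

\section{Dyadic Base Conversion Systems}

\begin{algorithm}[ht]
\small
\caption{Opening and closing the lanes.}\label{alg:open}
\begin{multicols}{2}
\op{Open}. For each lane $(R,\sigma)$, initially empty, in a fixed order:
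\begin{algorithmic}[1]
\STATE $t\gets\op{Pop}(G)$;
\STATE repeat $t$ times: $s\gets\op{Pop}(R)$; $\op{Put}(s)$.
\end{algorithmic}
\columnbreak
\op{Close}. For each lane $(R,\sigma)$, in the opposite order, with $t$ its current counter:
\begin{algorithmic}[1]
\STATE repeat $t$ times: $s\gets\op{Take}$; $\op{Push}(s,R)$;
\STATE $\op{Push}(t,G)$.
\end{algorithmic}
\end{multicols}
\end{algorithm}

The decoder needs the final counters, and sending them costs $J\log G$ bits. We recover this cost by decoding the \emph{initial} counters from the message (Alg.~\ref{alg:open}). This is an instance of bits-back coding~\cite{bbans}, close to the way HiLLoC initializes its parallel states~\cite{hilloc}.

\subsection{Interleaved Encoding and Decoding}

A \emph{run} starts from a message $X_0$, calls \op{Open}, performs $n$ operations, and calls \op{Close} to obtain a message $X_n$. Operation $i$ has a sign $\sigma_i$ and a radix $R_i$, and acts on lane $(R_i,\sigma_i)$. If $\sigma_i=+1$, it encodes a given $s_i\in[R_i]$ by \op{Put}. If $\sigma_i=-1$, it decodes some $s_i\in[R_i]$ by \op{Take}. Operations may depend on earlier outputs, as they do in the layers of iFlow.

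The \emph{reverse run} starts from $X_n$, calls \op{Open}, treats $i=n,\dots,1$, and calls \op{Close}. It learns $(R_i,\sigma_i)$ only on reaching $i$. On that lane it calls \op{Take} if $\sigma_i=+1$. If $\sigma_i=-1$, it is given $s_i$ and calls $\op{Put}(s_i)$.

\begin{theorem}\label{thm:run}
Let $K,M\ge2$ and $1\le n\le2^M$. Suppose that
\begin{equation}\label{eq:reserve}
\log(X_0+1)+\sum_{i\le m}\sigma_i\log R_i\ge H\qquad\text{for }0\le m\le n.
\end{equation}

\textbf{P1:} The run is well defined. The reverse run returns every encoded symbol and ends with $X_0$.

\textbf{P2:} $\big|\log(X_n+1)-\log(X_0+1)-\sum_{i=1}^n\sigma_i\log R_i\big|\le n2^{-M-2}$.

\textbf{P3:} Each direction takes $O(n)+(2^KM)^{O(1)}$ steps, and $(2^KM)^{O(1)}$ bits of memory besides the message.
\end{theorem}

The coefficient of $n$ in \textbf{P3} does not depend on $M$, whereas UBCS spends $\Theta(1+M/K)$ steps on every symbol. Condition~\eqref{eq:reserve} asks for a reserve of auxiliary bits.

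\subsection{Lossless Compression from an Empty Message}

In the setting of~\cite[Theorem 3]{iflow}, the data can supply the reserve. Starting from $X=0$, DBCS encodes the first $n_0=H+M+3$ symbols with the plain coder. If more symbols remain, it adds $2^H$ to the message and encodes them in one run. When $M=O(K)$, the plain coder alone already takes constant time per symbol, and we may use it instead.

\begin{theorem}[Main theorem]\label{thm:main}
Let the encoder and decoder share $K\ge2$ and $n\ge2$. With parameters depending only on $K$ and $n$, DBCS maps any symbols $s_i\in[R_i]$, $2\le R_i<2^K$, $i=1,\dots,n$, to a message $X$ with the following properties.

\textbf{P1:} The encoder reads the pairs $(s_i,R_i)$ once, in order. The decoder returns $s_n,\dots,s_1$, and needs $R_i$ only when it is asked for $s_i$.

\textbf{P2:} $\log(X+1)\le\sum_{i=1}^n\log R_i+1/n$.

\textbf{P3:} Encoding and decoding take $O(n)$ steps, and $(2^K\log n)^{O(1)}$ bits of memory besides the message.

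\textbf{P4:} For each fixed $K$, the parameters can be chosen so that the codelength is at most $\lfloor\sum_i\log R_i\rfloor$ and both directions run in linear time on a multitape Turing machine. For every radix sequence, no injective binary code has a smaller worst-case length.

More generally, for every integer $M\ge\max\{2,\log n\}$, the term $1/n$ in \textbf{P2} can be replaced by $n2^{-M}$, at a cost of $O(n)+(2^KM)^{O(1)}$ steps.
\end{theorem}

In \textbf{P4} we have $X<2^{\lfloor\sum_i\log R_i\rfloor+1}$. Unless $\prod_iR_i$ is a power of two, the message therefore also fits in the optimal fixed length $\lceil\sum_i\log R_i\rceil$.

\subsection{Extensions}

Suppose that an adaptive model assigns the $i$th symbol an interval $\{b_i,\dots,b_i+f_i-1\}\subset[S_i]$, with $1\le f_i<S_i<2^K$. A standard reduction~\cite{bamler} encodes it by decoding $u$ with radix $f_i$ and then encoding $b_i+u$ with radix $S_i$. If $f_i=1$, the first operation is skipped and $u=0$. The decoder recovers $b_i+u$, asks the model which interval contains it, and gives $u$ back.

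\begin{corollary}\label{cor:general}
Any $n\ge2$ such symbols can be encoded, and decoded in reverse order, with codelength at most $\sum_i\log(S_i/f_i)+2K+1$. This takes $O(n)$ steps apart from the calls to the model.
\end{corollary}

\section{Comparison with the State-of-the-Art}\label{sec:compare}

\subsection{Limits of Finite-State Coders}

Let $B=2^K$. An \emph{$N$-state stack coder} maps a state $c$, a radix $R$ and a symbol $s$ to a new state $c'$ and a string $v$ of $K$-bit words, which it appends to the stream. For each $R$, the map $(c,\bs,s)\mapsto(c',\bs\,v)$ must be injective. UBCS is such a coder, with $N=2^M(B-1)$. Let $W_n(R)$ be the largest number of bits emitted from the initial state on $n$ symbols of radix $R$.

\begin{proposition}\label{prop:lower}
There is an absolute constant $\kappa$ such that every $N$-state stack coder satisfies:

(a) $W_n(R)\ge K(n-2N)$ whenever $R>BN/(N+B-1)$;

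(b) $W_n(3)\ge n\log3+n(2N)^{-\kappa}-4N$.
\end{proposition}

For the values $K=32$ and $M=4$ of~\cite{iflow}, take $R=\lfloor16B/17\rfloor+1$. By (a), any stack coder with the same number of states asymptotically wastes more than $0.087$ bits per symbol on some input, while~\eqref{eq:ubcs} allows less than $0.091$. So~\eqref{eq:ubcs} is almost tight within its class. By (b), bounded redundancy requires $N\ge n^{\Omega(1)}$. For fixed $K$, UBCS then takes $\Omega(n\log n)$ steps.

\subsection{Redundancy and Bit Complexity}

Table~\ref{tab:compare} compares the methods for fixed $K$. We write $b\,\mathsf m(b)$ for the cost of multiplying $b$-bit integers, so $\mathsf m(b)\ge1$. Divide-and-conquer radix conversion of $b$ bits costs $O(b\,\mathsf m(b)\log b)$~\cite{bz}. The method of~\cite{dpt} is stated for a word RAM, and its entry is what this conversion gives on blocks of $\Theta(\log n)$ bits. Neither conversion bound would become linear even with linear-time multiplication.

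\begin{table}[ht]
\centering\small
\caption{Worst-case redundancy and Turing machine time for $n$ symbols and fixed $K$. The second row does not count the initial state.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
method & radices at the decoder & redundancy & time\\
\midrule
UBCS, constant $M$~\cite{iflow} & online & $\Theta(n)$ & $O(n)$\\
UBCS or rANS, $\Theta(\log n)$-bit state & online & $O(1)$ & $O(n\log n)$\\
exact radix conversion~\cite{bz} & known in advance & optimal & $O(n\,\mathsf m(n)\log n)$\\
Dodis et al.~\cite{dpt} & one radix & $O(1)$ & $O(n\,\mathsf m(\log n)\log\log n)$\\
\textbf{DBCS} & online & optimal & $O(n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

UBCS~\cite{iflow} is a uniform relative of ANS~\cite{duda}. Bamler~\cite{bamler} derives ANS from mixed-radix stack coding, and Wang et al.~\cite{wang} study a renormalized mixed-radix coder. Kosolobov~\cite{kosolobov} gives tight worst-case redundancy bounds for tabled ANS, and Yamamoto and Iwata~\cite{yi} analyze a wider family of finite-state schemes. In these works, redundancy is reduced by enlarging a state that is updated for every symbol. Online random sampling has a similar trade-off~\cite{ds,dhs}, and the space lower bounds of Draper and Saad~\cite{dslower} are sampling counterparts of Proposition~\ref{prop:lower}(b).

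The closest result on redundancy is that of Dodis, P\u{a}tra\c{s}cu and Thorup~\cite{dpt}, which follows P\u{a}tra\c{s}cu's spill-over representation~\cite{succincter}. They store $n$ digits of one radix in $\lceil n\log R\rceil$ bits with constant-time random access on a word RAM. DBCS does not offer random access. The plan of writing most bits at once and passing a small remainder up a tree comes from these papers. Their remainders are uniform and are rounded at every node, which calls for high precision already at the leaves. Ours carry dyadic weights and are exact below the top level.

The mechanism of DMT comes from randomness extraction. Elias~\cite{elias} cuts equiprobable classes into dyadic groups, and Peres~\cite{peres} iterates an extractor on what it leaves behind. Garivier~\cite{garivier} uses Peres's procedure for universal coding, storing the extracted bits raw. Keeping a buffer for each probability value goes back at least to interleaved and partitioned entropy codes~\cite{howard,pipe}. Our contribution is an exact recursion whose work decays geometrically with the level, together with its use as an online, reversible coder that pays nothing for its buffers.

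\section{Conclusions and Discussions}

DBCS removes the linear term from the codelength bound of UBCS while keeping a constant amortized number of word operations per symbol. For bounded radices, the codelength is exactly optimal and the running time is optimal up to a constant factor.

The improvement is asymptotic, and we report no experiments. The time bound is amortized, the memory is exponential in $K$, and the constants are large. When $\log n=O(K)$, as in present uses with $K=32$, high precision fits in a few words and the plain coder suffices. It remains open whether the same codelength is attainable with constant worst-case time per symbol, or in linear time with only $O(K+\log n)$ bits of memory.

{\small
\begin{thebibliography}{99}
\bibitem{baker} A. Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.
\bibitem{bamler} R. Bamler. Understanding entropy coding with asymmetric numeral systems (ANS): a statistician's perspective. arXiv:2201.01741, 2022.
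\bibitem{bz} R. P. Brent and P. Zimmermann. \emph{Modern Computer Arithmetic}. Cambridge University Press, 2010.
\bibitem{dpt} Y. Dodis, M. P\u{a}tra\c{s}cu and M. Thorup. Changing base without losing space. In \emph{STOC}, 2010.
\bibitem{dhs} T. L. Draper, D. G. Harris and F. A. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.
\bibitem{ds} T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. In \emph{SODA}, 2026.
\bibitem{dslower} T. L. Draper and F. A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.
\bibitem{duda} J. Duda. Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding. arXiv:1311.2540, 2013.
\bibitem{elias} P. Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.}, 43(3):865--870, 1972.
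\bibitem{garivier} A. Garivier. The exhaustive Peres transform: extraction and universal coding. arXiv:2610.26396, 2026.
\bibitem{howard} P. G. Howard. Interleaving entropy codes. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{kosolobov} D. Kosolobov. Efficiency of ANS entropy encoders. arXiv:2201.02514, 2022.
\bibitem{pipe} D. Marpe, H. Schwarz and T. Wiegand. Entropy coding in video compression using probability interval partitioning. In \emph{Picture Coding Symposium}, 2010.
\bibitem{succincter} M. P\u{a}tra\c{s}cu. Succincter. In \emph{FOCS}, 2008.
\bibitem{peres} Y. Peres. Iterating von Neumann's procedure for extracting random bits. \emph{Ann. Statist.}, 20(1):590--597, 1992.
\bibitem{bbans} J. Townsend, T. Bird and D. Barber. Practical lossless compression with latent variables using bits back coding. In \emph{ICLR}, 2019.
\bibitem{hilloc} J. Townsend, T. Bird, J. Kunze and D. Barber. HiLLoC: lossless image compression with hierarchical latent variable models. In \emph{ICLR}, 2020.
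\bibitem{wang} N. Wang, W. Yan, S.-J. Lin and Y. Huang. An entropy coding based on binary encoding for mixed-radix digits. arXiv:2307.15864, 2023.
\bibitem{wnc} I. H. Witten, R. M. Neal and J. G. Cleary. Arithmetic coding for data compression. \emph{Commun. ACM}, 30(6):520--540, 1987.
\bibitem{yi} H. Yamamoto and K. Iwata. Asymmetric encoding-decoding schemes for lossless data compression. arXiv:2601.10991, 2026.
\bibitem{iflow} S. Zhang, N. Kang, T. Ryder and Z. Li. iFlow: numerically invertible flows for efficient lossless compression via a uniform coder. In \emph{NeurIPS}, 2021. arXiv:2111.00965.
\end{thebibliography}
}

\appendix

\section{Proofs}

We use $\log(1+x)\le2x$ and $-\log(1-x)\le2x$ for $0\le x\le1/2$. The only external result is the following special case of Baker's theorem~\cite[Theorem 3.1]{baker}. It is needed only for \textbf{P4} of Theorem~\ref{thm:main} and for Proposition~\ref{prop:lower}(b).

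\begin{quote}
For each finite set of primes there is an effectively computable $\kappa_0>0$ with the following property. If $D\ge2$ and $z_p$ are integers with $|z_p|\le D$, then $\sum_pz_p\log p$ is either zero or at least $D^{-\kappa_0}$ in absolute value.
\end{quote}

\subsection{Proposition~\ref{prop:plain} for the Plain Coder (Alg.~\ref{alg:plain})}

Let $c^\circ=cR+s$, and suppose that \op{Push} writes $j$ bits. Its output is in normal form. Since $c^\circ<2^{P+1}R$, we have $\lfloor c^\circ/2^i\rfloor<2^PR$ for all $i\ge1$, so \op{Pop} reads all $j$ bits back. It then stops: either $c\ge2^P$ and so $c^\circ\ge2^PR$, or $c<2^P$ and the stack is empty. The division returns $c$ and $s$.

Conversely, the loop of \op{Pop} preserves the integer $c2^\eta+y$. It ends with $c<2^{P+1}R$, and with $c\ge2^PR$ unless the stack is empty. The output is therefore in normal form, and \op{Push} rebuilds the normal form of the original integer.

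We have $X+1\le\Psi\le X+2^\eta$. If $\eta=0$, then $\Psi=X+1$, and otherwise $2^\eta\le2^{-P}X$. This gives the first estimate. After a \op{Push}, $\Psi'=(\lfloor c^\circ/2^j\rfloor+1)2^{j+\eta}$, and $2^j\le2^{-P}c^\circ$ if $j\ge1$. Hence
\[
cR\,2^\eta<(c^\circ+1)2^\eta\le\Psi'\le(1+2^{-P})(c^\circ+1)2^\eta\le(1+2^{-P})R\Psi.
\]
If $c\ge2^P$, the leftmost term is at least $R\Psi/(1+2^{-P})$. Finally, $\log(1+2^{-P})\le\delta$. \qed

\subsection{Proposition~\ref{prop:dmt} for DMT (Alg.~\ref{alg:dmt})}

The groups partition $A_\ell^2$, and group $(a,j)$ has exactly $2^j$ members. So \op{Merge} and \op{Split} are mutually inverse. For $\gamma=(a,j)$ we have $d(\alpha)+d(\beta)=2^{\ell+1}\log R-a=d(\gamma)+j$. Next,
\[
\sum_{(a,j)\in A_{\ell+1}}2^{a+j}=\sum_aN_a2^a=\Big(\sum_{\alpha\in A_\ell}2^{e(\alpha)}\Big)^2,
\]
which proves the identity by induction. It follows that $0\le e(\alpha)\le2^\ell\log R<2^\ell K$ on $A_\ell$.

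We have $|A_0|\le4^K$. Assume that $|A_\ell|\le4^{\ell+K}$. The sum $a$ takes at most $2^{\ell+1}K$ values, and each $N_a\le16^{\ell+K}$ has at most $4(\ell+K)+1$ binary digits. Using $K\le2^{K-1}$ and $4x+1\le2^{x+2}$ for integers $x\ge1$, we obtain
\[
|A_{\ell+1}|\le2^{\ell+1}\cdot2^{K-1}\cdot2^{\ell+K+2}=4^{\ell+1+K}.
\]
This also shows that a merge of level-$\ell$ symbols writes at most $4(\ell+K)$ bits. \qed

\subsection{Proposition~\ref{prop:settle} for Settling (Alg.~\ref{alg:settle})}

Since $q(\alpha)\le2^{e(\alpha)}$, we have $Q\le Z$. If $k=0$, then $Q=Z$. If $k>0$, then $Z/2^k\ge2^P4^{h+K}\ge2^P|A_h|$. Each $q(\alpha)$ is within $1$ of $2^{e(\alpha)-k}$, and the latter numbers sum to $Z/2^k$. In both cases, therefore, $|Q-Z/2^k|\le2^{-P}Z/2^k$, so
\begin{equation}\label{eq:Q}
|\log Q+k-\log Z|\le\delta.
\end{equation}
Also $Z/2^k<2^{P+2(h+K)+1}$, which gives $\log Q=O(P)$.

Each $y\in[Q]$ equals $F(\alpha)+u$ for a unique $\alpha$ and $u\in[q(\alpha)]$. For $\sigma=+1$ all weights are positive, so \op{Settle} always produces $u_i\in[q(\alpha_i)]$. Then \op{Unsettle} recovers all pairs $(\alpha_i,u_i)$ and undoes the stack operations in reverse order. For $\sigma=-1$, \op{Unsettle} produces only symbols with $e(\alpha_i)\ge k$. It thus discards nothing, and \op{Settle} undoes its operations in reverse order.

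In \op{Settle}, the raw operation for $\alpha_i$ changes $\log\Psi$ by exactly $k-e(\alpha_i)$. The stack is nonempty, so $c\ge2^P$, and the \op{Push} changes $\log\Psi$ by $\log Q$ up to $\delta$. By~\eqref{eq:Q}, the total is within $2\delta$ of $\log Z-e(\alpha_i)=d(\alpha_i)$. For $\sigma=-1$, apply this estimate to the \op{Settle} that undoes the given \op{Unsettle}. \qed

\subsection{Theorem~\ref{thm:run} for Runs (Alg.~\ref{alg:lane}--\ref{alg:open})}

A \emph{call} is any \op{Put} or \op{Take} of the run, or a \op{Push} or \op{Pop} made directly by \op{Open} or \op{Close}. Between calls, define
\[
\Phi=\log\Psi+\text{the total debt of all buffered symbols}.
\]

\textbf{Accumulated error.} Consider an initial part of the run during which the stack stays nonempty. Call $\log R$ the \emph{ideal change} of $\Phi$ for a \op{Put} or \op{Push} with radix $R$, and $-\log R$ that for a \op{Take} or \op{Pop}. A digit has debt $\log R$, and merging and splitting conserve the sum of $\log\Psi$ and the debts by Proposition~\ref{prop:dmt}. So the actual change differs from the ideal one for only two reasons.

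First, \op{Open} and \op{Close} together make at most $2JG$ plain calls, each with error at most $\delta$. No counter wraps around inside these two procedures.

Second, during the $n$ operations each counter moves in one direction only. A lane that receives $n'$ operations therefore wraps at most $n'/G+1$ times. Since $L_h\le G$, at most $n+JG$ symbols are settled or unsettled in total. Each contributes at most $2\delta$ by Proposition~\ref{prop:settle}.

The accumulated error is thus at most $E=\delta(2n+2^{K+3}G)$. By~\eqref{eq:par},
\begin{equation}\label{eq:E}
E+\delta\le\delta n2^{K+4}G=n2^{K+5-2h-M}\le n2^{-M-2}<1.
\end{equation}

\textbf{The stack never empties.} We first check that one call removes at most $3GK$ bits. A \op{Pop} with radix $R'$ that starts from $c\ge2^P$ reads at most $\lceil\log R'\rceil$ bits. This covers the plain calls. A \op{Put} reads only inside \op{Settle}, and there at most $L_h2^hK=GK$ bits. A \op{Take} calls \op{Unsettle} only in a lane with $\sigma=-1$, where it reads at most $L_h\lceil\log Q\rceil\le GK$ bits. Splitting a packet of level $\ell$ reads at most $g^\ell K$ bits, because $j\le e(a,j)<2^\ell K$. These amounts sum to at most $2GK$ over the levels.

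Now suppose that the stack has stayed nonempty during all calls before a given one. The sum of their ideal changes is at least $\sum_{i\le m}\sigma_i\log R_i-J\log G-K$, where $m$ operations have been completed. The term $K$ allows for a digit in transit inside \op{Open} or \op{Close}. Initially $\Phi\ge\log(X_0+1)$, so \eqref{eq:reserve} and~\eqref{eq:E} give
\[
\Phi\ge H-J\log G-K-1.
\]
A packet of level $\ell$ has debt at most $g^\ell K$, so the total debt is at most $JGK$. Also $\log\Psi\le\eta+P+1$ and $\log G\le GK$. Hence
\[
\eta\ge H-2JGK-(K+P+2)\ge2^{K+2}GK-3GK>3GK.
\]
The given call therefore keeps the stack nonempty as well. By induction the run is well defined, and the error bound applies to all of it.

\textbf{P1.} Suppose that a \op{Put} stops at level $m<h$. Then $B_0,\dots,B_{m-1}$ are empty and the new packet is last in $B_m$. So \op{Take} removes that packet and undoes the merges in reverse order. Conversely, after a \op{Take} from level $m$, each lower buffer holds $g-1$ packets. So \op{Put} undoes the splits in reverse order and returns the packet to $B_m$. For $m=h$ the same holds by Proposition~\ref{prop:settle}, because the run settles only in lanes with $\sigma=+1$ and unsettles only in lanes with $\sigma=-1$.

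Together with Proposition~\ref{prop:plain}, this shows that \op{Open} and \op{Close} undo each other, lane by lane. The reverse run therefore passes through the configurations of the run in the opposite order.

\textbf{P2.} The buffers are empty at both ends of the run, so there $\Phi=\log\Psi$. The ideal changes sum to $-J\log G$ over \op{Open} and to $J\log G$ over \op{Close}. Hence $\log\Psi$ changes by $\sum_i\sigma_i\log R_i$, up to $E$. At both ends $\log\Psi-\log(X+1)\in[0,\delta]$, and~\eqref{eq:E} gives the claim.

\textbf{P3.} We keep \bs{} on a tape with $K$ bits per cell, holding the incomplete top cell in a register. Moving $j$ bits then takes $O(1+j/K)$ steps. The state $c$ has its own tape. A symbol of level $\ell\ge1$ is stored as the pair $(a,j)$, in $O(\ell+K)$ bits.

The tables for \op{Merge}, \op{Split} and $F$ are built by direct enumeration. By Proposition~\ref{prop:dmt}, this takes $G^{O(1)}$ steps. So do \op{Open} and \op{Close}, and all tables and buffers occupy $G^{O(1)}$ bits. It remains to bound the cost of the $n$ operations.

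For $1\le\ell\le h$, an \emph{event of level $\ell$} creates a packet of level $\ell$ by merging and then stores or settles it, or does the inverse. Let $T_\ell$ bound its cost. Outside events, an operation takes $O(1)$ steps. A lane with $n'$ operations has at most $n'/g^\ell+1$ events of level $\ell$, in either direction of the run. It is therefore enough to prove
\begin{equation}\label{eq:sum}
\sum_{\ell=1}^hT_\ell/g^\ell=O(1),
\end{equation}
since the events then cost $O(n+JG)$ in total.

\emph{(i) Levels $\ell\le2K$.} The buffers $B_0,\dots,B_{2K}$ of all lanes, and the tables for these events, occupy $2^{O(K)}$ words. We keep them in the addressable memory. Table keys have $O(K)$ bits, so a merge or split takes $O(1)$ steps. Thus $T_\ell=O(L_\ell)$ and $T_\ell/g^\ell=O(2^{-\ell})$.

\emph{(ii) Levels $\ell>2K$, apart from settling.} One tape holds a block for each such level, in increasing order. Block $\ell$ contains fixed-size slots for the buffers $B_\ell$ of all lanes (if $\ell<h$) and the tables for events of level $\ell$. A table has at most $16^{\ell+K}\le64^\ell\le L_\ell$ records, of $O(\ell)$ bits each. So block $\ell$ has length $O(2^KL_\ell\ell)$. These lengths grow geometrically. Hence the head can leave the origin, fetch or store all the data of an event, and return in $O(2^KL_\ell\ell)$ steps.

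Lookups are done in a batch. Given $L$ queries and a table of at most $L$ records, all of $b\ge\log L$ bits, tag each query with its position. Merge-sort the queries together with the table, answer them in one scan, and sort them back by tag. This takes $O(Lb\log L)$ steps on a constant number of tapes, and it finds predecessors as well as exact matches.

When merging, we do all lookups first and then write the raw bits in order. When splitting, $j$ is part of each symbol, so we read all raw bits first and then do the lookups. Such an event costs $O(2^KL_\ell\ell^2)$. Divided by $g^\ell$, this is $O(2^{K-\ell}\ell^2)=O(2^{-\ell/2}\ell^2)$, which is summable.

\emph{(iii) Settling.} The table of $F$ for a lane has $|A_h|\le L_h$ records of $O(P)$ bits. We store these tables, with $k$ and $Q$, after the last block, where they are reached in $O(2^KL_hP)$ steps. One batch computes all $F(\alpha_i)$, or all $\alpha_i$ from the $y_i$, in $O(L_hPh)$ steps; symbols of weight zero are omitted from the table. Each plain operation, with the transfer of $u_i$, costs $O(P^2)$ by schoolbook arithmetic. A string of padding zeros is shorter than $2^hK$, so it is written or discarded in $O(2^h)$ steps. Since $2^K\le2^{h/2}$ and $h\le P=O(2^{h/4})$, the total is $O(L_h2^h)=O(g^h)$.

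Parts (i)--(iii) prove~\eqref{eq:sum}. \qed

\subsection{Theorem~\ref{thm:main} for DBCS}

We first prove the statement for general $M$. Write $\Lambda_m=\prod_{i\le m}R_i$ and $\varepsilon=2^{-M-2}$, so that $\delta\le\varepsilon$. The message $0$ has $\Psi=1$. By Proposition~\ref{prop:plain}, $m$ plain pushes produce a message $X'$ with
\begin{equation}\label{eq:start}
X'+1\le2^{m\varepsilon}\Lambda_m.
\end{equation}
This covers $n\le n_0$. If $n>n_0$, then $\Lambda_{n_0}\ge2^{n_0}=2^{H+M+3}$. So $X_0=X'+2^H$ satisfies
\[
H\le\log(X_0+1)\le\log\Lambda_{n_0}+n_0\varepsilon+\log(1+2^{-M-3})\le\log\Lambda_{n_0}+(n_0+1)\varepsilon.
\]
All remaining signs are positive, so~\eqref{eq:reserve} holds, and Theorem~\ref{thm:run} gives
\[
\log(X+1)\le\log\Lambda_n+(n+1)\varepsilon\le\log\Lambda_n+n2^{-M}.
\]

\textbf{P1.} If $n>n_0$, the decoder performs the reverse run for $n-n_0$ symbols, subtracts $2^H$, and pops the other $n_0$ symbols. Otherwise it only pops.

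The initial phase takes $(2^KM)^{O(1)}$ steps. A binary counter on a tape tracks the index in constant amortized time. Converting between $X$ and its stored form takes $O(n)$ steps, because $X$ has $O(nK)$ bits. The total is $O(n+(2^KM)^C)$ for an absolute constant $C$.

\textbf{P2 and P3.} Take $M=2\lceil\log n\rceil$, so that $n2^{-M}\le1/n$. If $n\ge2^{2CK}$, then $(2^KM)^C\le\sqrt n\,M^C=O(n)$. Otherwise $M=O(K)$, and we use the plain coder alone with precision $P=M+3$. Bound~\eqref{eq:start} still holds, and the state fits in $O(1)$ words. The number of bits to move is found from bit lengths and one comparison, so each symbol takes $O(1)$ steps.

\textbf{P4.} Fix $K$, and let $\kappa_0$ be Baker's constant for the primes below $2^K$. The positive number
\[
\theta=\lfloor\log\Lambda_n\rfloor+1-\log\Lambda_n
\]
is an integer combination of the logarithms of these primes, with coefficients at most $D=nK+1$ in absolute value. Hence $\theta\ge D^{-\kappa_0}$. Take $M=\lceil(\kappa_0+2)\log D\rceil$. Then $n2^{-M}<\theta$, so $\lfloor\log(X+1)\rfloor\le\lfloor\log\Lambda_n\rfloor$. For fixed $K$ we have $M=O(\log n)$, so the time is linear.

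Conversely, only $2^{\lfloor\log\Lambda_n\rfloor}-1<\Lambda_n$ binary strings are shorter than $\lfloor\log\Lambda_n\rfloor$. They cannot represent all $\Lambda_n$ inputs. \qed

\subsection{Corollary~\ref{cor:general} for Non-uniform Symbols}

We first bound the plain coder on a possibly short message. If $\op{Pop}(f)$ ends with $c\ge2^P$, Proposition~\ref{prop:plain} gives $\Psi'\le2^\delta\Psi/f$. Otherwise it ends with an empty stack, and $\Psi'=\lfloor X/f\rfloor+1\le\Psi/f+1$. After the following \op{Push} with radix $S$, we thus have $\Psi''\le2^{2\delta}(S\Psi/f+S)$. This also holds for $f=1$. Since $(S/f)4^K\ge4^K+4^K/f\ge4^K+S$, we get
\[
\Psi''+4^K\le2^{2\delta}(S/f)(\Psi+4^K).
\]
Take $M=2\lceil\log n\rceil$ and $\varepsilon=2^{-M-2}$, and now write $\Lambda_m=\prod_{i\le m}S_i/f_i$. Coding $m$ symbols with the plain coder from the message $0$ gives
\begin{equation}\label{eq:start2}
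X'+1\le2^{2m\varepsilon}(4^K+1)\Lambda_m.
\end{equation}

Code the first $n_1=2^K(H+K+M+3)$ symbols in this way, or all of them if $n\le n_1$. Each symbol has $\log(S_i/f_i)\ge\log(1+2^{-K})\ge2^{-K}$. If $n>n_1$, it follows that $\Lambda_{n_1}\ge2^{H+K+M+3}$. Adding $2^{H+K}$ to the message then raises the logarithm of the bound~\eqref{eq:start2} by at most $\varepsilon$.

The remaining symbols form one run of at most $2n\le2^M$ operations. Its partial sums $\sum\sigma_i\log R_i$ are at least $-K$, so~\eqref{eq:reserve} holds. By Theorem~\ref{thm:run},
\[
\log(X+1)\le\log\Lambda_n+\log(4^K+1)+(2n+1)\varepsilon<\log\Lambda_n+2K+1,
\]
because $\log(1+4^{-K})<0.1$ and $(2n+1)\varepsilon\le5/16$. The decoder undoes the three stages in reverse order.

The time is $O(n+(2^KM)^{C'})$ for an absolute $C'$, which is $O(n)$ when $n\ge2^{2C'K}$. For smaller $n$ we use the plain coder alone with $P=M+3=O(K)$, and~\eqref{eq:start2} gives the codelength. \qed

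\subsection{Proposition~\ref{prop:lower} for Finite-State Coders}

Fix $R$, and keep only the states reachable with this radix. Weight each transition by the number $|v|$ of words it emits. Let $\mu$ be the largest mean weight of a cycle. It is attained by a simple cycle, of some length $r\le N$. An input that reaches this cycle in fewer than $N$ steps and then follows it shows that
\begin{equation}\label{eq:cycle}
W_n(R)\ge K\mu(n-2N).
\end{equation}
Let $\phi(c)$ be the maximum of $\sum(|v|-\mu)$ over all paths starting at $c$, including the empty one. It is finite because no cycle has a positive sum. Every transition satisfies $\phi(c')+|v|\le\phi(c)+\mu$. Shift $\phi$ so that its minimum is $0$.

Let $V(t)$ count the pairs $(c,\bs)$ with $\phi(c)+|\bs|\le t$, where length is measured in words. For large $t$,
\[
V(t)=\sum_c\frac{B^{\lfloor t-\phi(c)\rfloor+1}-1}{B-1},
\]
and injectivity gives $R\,V(t)\le V(t+\mu)$.

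(a) Suppose that $\mu<1$. For integer $t$ we have $\lfloor t+\mu-\phi(c)\rfloor\le t-\lfloor\phi(c)\rfloor$. Letting $t\to\infty$ through the integers yields $Rx\le z$, where
\[
x=\sum_cB^{-\lceil\phi(c)\rceil},\qquad z=\sum_cB^{-\lfloor\phi(c)\rfloor}\le N.
\]
Every state contributes at least as much to $Bx$ as to $z$, and a state with $\phi(c)=0$ contributes $B-1$ more. Hence
\[
R\le\frac{Bz}{z+B-1}\le\frac{BN}{N+B-1}.
\]
For any larger $R$ we must have $\mu\ge1$, and~\eqref{eq:cycle} gives the claim.

(b) Let $R=3$. Iterating $3V(t)\le V(t+\mu)$ and using $V(t)=\Theta(B^t)$, with constants depending on the coder, gives $K\mu\ge\log3$. Write $K\mu=p/r$ with $p$ an integer. The inequality is strict because $\log3$ is irrational.

Let $\kappa_0$ be Baker's constant for $\{2,3\}$, and put $\kappa=\max\{2,\kappa_0+1\}$. If $p/r<2$, then $p,r\le2N$, so $K\mu-\log3\ge(2N)^{-\kappa_0}/r\ge(2N)^{-\kappa}$. If $p/r\ge2$, the same bound holds because $(2N)^{-\kappa}\le1/4<2-\log3$. For $n\ge2N$, the claim now follows from~\eqref{eq:cycle} and $\log3+(2N)^{-\kappa}<2$. For $n<2N$, the asserted lower bound is negative. \qed

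\end{document}
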